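# Optimal Temperature Exponents for Mean-Field Langevin Dynamics of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Langevin dynamics for two-layer ReLU networks with weight decay were recently shown to converge at an exponential rate of order at least $\tau^{(d+4)(d+8)/6}$, where $\tau$ is the temperature and $d$ the input dimension. Under the same data assumptions, we determine the optimal worst-case dependence on $\tau$. The best Polyak–Łojasiewicz constant has order $\tau^{(d+3)/2}$, with one logarithmic correction when $d=1$, and the inequality holds without any restriction to a free-energy sublevel. Trajectories converge strictly faster than this constant certifies: their optimal long-time rate has order $\tau^{\max\{(d+1)/2,\,(d+3)/3\}}$. For $d\ge19$ the faster rate holds from time zero. Explicit examples match both orders.

## 1 Introduction

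Noisy gradient training of a wide two-layer network is described by mean-field Langevin dynamics (MFLD), the Wasserstein gradient flow of an entropy-regularized risk (Mei et al., 2018; Hu et al., 2021). The flow converges exponentially when its proximal Gibbs measures satisfy a uniform log-Sobolev inequality (Nitanda et al., 2022; Chizat, 2022).

For jointly trained ReLU neurons with weak weight decay, these Gibbs measures need not exist. Anonymous (2026), cited below as [A], overcame this obstruction. Theorem 1 of [A] gives a Polyak–Łojasiewicz (PŁ) inequality on each free-energy sublevel, with constant at least $c\,\tau^{(d+4)(d+8)/6}$. That paper gives no converse bound, which leaves the following question.

*How slowly can MFLD for ReLU networks converge as the temperature vanishes?*

We answer it up to constant factors. The worst-case PŁ constant and the worst-case convergence rate turn out to have different orders.

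| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Guarantee of [A] | $\tau^{15/2}$ | $\tau^{10}$ | $\tau^{(d+4)(d+8)/6}$ |
| Optimal PŁ constant | $\tau^2/\log(1/\tau)$ | $\tau^{5/2}$ | $\tau^{(d+3)/2}$ |
| Optimal long-time rate | $\tau^{4/3}$ | $\tau^{5/3}$ | $\tau^{(d+1)/2}$ |

The main tool is an entropy inequality for two-homogeneous potentials of either sign, whose constant depends on a second moment and needs no positive coercivity margin (Proposition 1). The converse bounds come from three mechanisms: an almost unpopulated descent direction, a bottleneck at the origin, and diffusion along a long thin filament. Appendix A discusses related work and the origin of the techniques.

## 2 Mean-field preliminaries and the coercivity defect

**Notation.** Put $n=d+1$ and $p=d+2$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $B(z,r)$ for a ball, and $M_2(\mu)=\int|\theta|^2d\mu$.

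### 2.1 The network and its free energy

The model is that of [A]. The input $X\in\mathbb R^d$ has law $P$, the regression function is $m$, and $\bar x=(x,1)$. A neuron $\theta=(a,v)\in\mathbb R\times\mathbb R^n$, with $v=(w,b)$, has feature $\Phi(\theta,x)=a(v^\top\bar x)_+$. For $\mu\in\mathcal P_2(\mathbb R^p)$ set $f_\mu=\int\Phi(\theta,\cdot)\,d\mu$ and $q_\mu=f_\mu-m$. Given $\lambda,\tau>0$, the free energy and its gap are
$$\mathcal F(\mu)=\tfrac12\|q_\mu\|_{L^2(P)}^2+\tau\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,\tfrac\tau\lambda I_p)\big),\qquad \mathcal G(\mu)=\mathcal F(\mu)-\inf\mathcal F .$$
The loss and weight decay have the two-homogeneous first variation
$$U_\mu(\theta)=\tfrac\lambda2|\theta|^2+\lambda aH_\mu(v),\qquad H_\mu(v)=\lambda^{-1}\mathbb E[q_\mu(X)(v^\top\bar X)_+].$$
We measure its failure to be nonnegative by the *coercivity defect*
$$\beta(\mu)=\Big(-\min_{|u|=1}U_\mu(u)\Big)_+=\frac\lambda2\Big(\max_{|\omega|=1}|H_\mu(\omega)|-1\Big)_+. \tag{2.1}$$

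### 2.2 Dissipation and trajectories

Let $\mu=\rho\,d\theta$ have finite free energy. If $\tau\nabla\rho+\rho\nabla U_\mu=\xi_\mu\rho$ in distributions, with $\xi_\mu\in L^2(\mu)$, put $\mathcal D(\mu)=\int|\xi_\mu|^2d\mu$. Otherwise put $\mathcal D(\mu)=\infty$. When $\mathcal D(\mu)<\infty$, the Sobolev chain rule [A, Lemma 6] gives $\sqrt{\rho e^{U_\mu/\tau}}\in H^1_{\rm loc}$ and
$$\mathcal D(\mu)=4\tau^2\int\Big|\nabla\sqrt{\rho e^{U_\mu/\tau}}\Big|^2e^{-U_\mu/\tau}d\theta. \tag{2.2}$$

A *trajectory* is a narrowly continuous curve of finite-energy laws that solves $\partial_t\mu_t=\nabla\cdot(\xi_{\mu_t}\mu_t)$ weakly and satisfies
$$\mathcal F(\mu_t)+\int_s^t\mathcal D(\mu_r)\,dr\le\mathcal F(\mu_s),\qquad 0\le s\le t. \tag{2.3}$$
This is Definition 4 of [A]. Under Assumption 1 below, a trajectory exists from every finite-energy law with a fourth moment [A, Proposition 1].

## 3 Standing assumptions and main results

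### 3.1 Data assumptions

We keep the two data assumptions of [A]. The second is due to Wojtowytsch (2020).

**Assumption 1.** Almost surely, $|X|\le R$ and $|m(X)|\le B_m$.

**Assumption 2.** For all unit vectors $v,v'$,
$$\mathbb E\big[|\bar X|\,|\mathbf 1_{\{v^\top\bar X>0\}}-\mathbf 1_{\{v'^\top\bar X>0\}}|\big]\le L_{\rm act}|v-v'|.$$

Fix any $\bar\tau>0$ and let $0<\tau\le\bar\tau$. Unless stated otherwise, constants $c,C>0$ depend only on $d,\lambda,R,B_m,L_{\rm act},\bar\tau$. Put $\bar R=\sqrt{R^2+1}$ and
$$\gamma_d=\max\Big\{\frac{d+1}2,\frac{d+3}3\Big\},\qquad \ell_\tau=\begin{cases}\log(2+1/\tau),&d=1,\\1,&d\ge2.\end{cases}$$

### 3.2 Main results

**Theorem 1 (Convergence).** *Suppose Assumptions 1 and 2 hold. There is $c>0$ such that, with $\kappa=c\,\tau^{(d+3)/2}/\ell_\tau$, the following hold for every finite-energy law $\mu$ and every trajectory $(\mu_t)$.*

*(i) We have $\mathcal D(\mu)\ge\kappa\,\mathcal G(\mu)$. Hence $\mathcal G(\mu_t)\le e^{-\kappa(t-s)}\mathcal G(\mu_s)$ for $0\le s\le t$.*

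*(ii) If $\mathcal G(\mu)\le\tau^4$, then $\mathcal D(\mu)\ge c\,\tau^{\gamma_d}\mathcal G(\mu)$. Hence*
$$\mathcal G(\mu_t)\le e^{-c\tau^{\gamma_d}(t-s)}\mathcal G(\mu_s),\qquad t\ge s\ge\kappa^{-1}\log_+\big(\mathcal G(\mu_0)/\tau^4\big).$$

*(iii) If $d\ge19$, then $\mathcal G(\mu_t)\le e^{1-c\tau^{(d+1)/2}(t-s)}\mathcal G(\mu_s)$ for all $0\le s\le t$.*

**Theorem 2 (Optimality).** *Let $d\ge1$ and $\lambda>0$. There are constants $R,B_m,L_{\rm act},F_0,C,\tau_0$ such that, with $P$ uniform on $B(0,R)$, the following hold for every $\tau\le\tau_0$. Assumptions 1 and 2 are satisfied in both parts.*

*(a) There are a target $m$ and a law $\mu$ with $\mathcal F(\mu)\le F_0$, $\mathcal G(\mu)\ge1/C$ and $\mathcal D(\mu)\le C\tau^{(d+3)/2}/\ell_\tau$.*

*(b) There is a target $m$ admitting trajectories, with finite fourth moments and arbitrarily small positive initial gap, such that*
$$\mathcal G(\mu_t)\ge\tfrac13e^{-C\tau^{\gamma_d}t}\,\mathcal G(\mu_0)\qquad\text{for all }t\ge0.$$

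Theorem 1(i) replaces the exponent of [A] by the optimal one and removes the dependence on the initial energy. By Theorem 2(a), the rates in (ii) and (iii) cannot follow from a PŁ inequality on a fixed sublevel $\{\mathcal F\le F_0\}$. For $d\ge19$, the worst-case time needed to multiply the gap by $\varepsilon\le1/9$ has exact order $\tau^{-(d+1)/2}\log(1/\varepsilon)$.

Optimality refers to the class of problems with fixed $d,\lambda,R,B_m,L_{\rm act}$, over which the bound of [A] is also uniform. The targets in Theorem 2 vary with $\tau$ inside this class. Theorem 2 is proved in Appendix F.

## 4 Proof of the convergence theorem

### 4.1 A priori bounds

Put $M=2(B_m^2+p\bar\tau)/\lambda$. Appendix B proves the following lemma.

**Lemma 1.** *Let $\mu$ have finite energy.*

*(a) The infimum of $\mathcal F$ is unchanged if it is restricted to $\{M_2\le M\}$.*

*(b) If $M_2(\mu)\ge M$ and $\mathcal D(\mu)<\infty$, then $\int\theta\cdot\xi_\mu\,d\mu>0$ and $\mathcal G(\mu)\le C\mathcal D(\mu)$.*

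*(c) We have $\mathcal G(\mu)\ge2\beta(\mu)^2/\bar R^2$.*

### 4.2 An entropy inequality without coercivity

The central estimate is proved in Appendices C and D.

**Proposition 1.** *Let $V:\mathbb R^n\to\mathbb R$ be positively two-homogeneous with $K$-Lipschitz gradient. Put $W=e^{-V}$ and $\beta_V=(-\min_{|\omega|=1}V(\omega))_+$. Let $g,\tilde g\ge0$ be such that $g^2W$ and $\tilde g^2W$ are probability densities with finite entropy and second moments at most $\Lambda$, where $\Lambda\ge2$. Suppose $g\in H^1_{\rm loc}$ and $\mathcal E:=\int|\nabla g|^2W<\infty$. Put $\ell=\log\Lambda$ if $n=2$ and $\ell=1$ if $n\ge3$. Then, with $C=C(n,K)$,*
$$\int g^2\log(g^2)\,W-\int\tilde g^2\log(\tilde g^2)\,W\le C\big(\beta_V\Lambda+\Lambda^{\gamma_d}\mathcal E\big), \tag{4.1}$$
$$\sqrt{\beta_V}\le C\ell\Lambda^{n/2}\mathcal E. \tag{4.2}$$

We apply it to a finite-energy law $\mu$ with $M_2(\mu)\le M$ and $\mathcal D(\mu)<\infty$.

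**Step 1. Separating the output weight.** Write $H=H_\mu$. Since $\|q_\mu\|_\infty\le\bar RM/2+B_m$, Assumptions 1 and 2 give
$$|\nabla H(v)|\le C,\qquad|\nabla H(v)-\nabla H(v')|\le C|v-v'|/|v'|\qquad(v,v'\ne0). \tag{4.3}$$
Define
$$y=\sqrt{\lambda/\tau}\,(a+H(v)),\qquad z=\sqrt{\lambda/\tau}\,v,\qquad V(z)=\tfrac12\big(|z|^2-H(z)^2\big). \tag{4.4}$$
Then $U_\mu/\tau=y^2/2+V(z)$. By (4.3), the gradient $\nabla V=z-H\nabla H$ is $C$-Lipschitz. By (2.1), $c\beta(\mu)\le\beta_V\le C\beta(\mu)$. The map $\theta\mapsto(y,z)$ is a dilation composed with a volume-preserving shear, and the shear and its inverse are $C$-Lipschitz.

Write the image of $\mu$ as $G(y,z)^2\,\mathcal N(dy)\,W(z)dz$, where $\mathcal N$ is the standard Gaussian law, and put $g(z)^2=\int G^2\,\mathcal N(dy)$. By Cauchy–Schwarz and (2.2), $g\in H^1_{\rm loc}$ and
$$\mathcal E\le\iint|\nabla G|^2\,\mathcal N(dy)\,W\,dz\le C\mathcal D(\mu)/\tau. \tag{4.5}$$

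**Step 2. Comparing with a competitor.** Let $\pi$ have finite energy and $M_2(\pi)\le M$. Define $\tilde G$ and $\tilde g$ from $\pi$, using the same coordinates and the same $W$. Convexity of the loss gives
$$\mathcal F(\mu)-\mathcal F(\pi)\le\tau\Big(\int\log G^2\,d\mu-\int\log\tilde G^2\,d\pi\Big).$$
Jensen's inequality and the Gaussian log-Sobolev inequality (Gross, 1975) give
$$0\le\int G^2\log G^2\,\mathcal N(dy)-g^2\log g^2\le2\int|\partial_yG|^2\,\mathcal N(dy),$$
and the first inequality also holds for $\tilde G$. Apply Proposition 1 with $\Lambda=\lambda M/\tau$. Together with (4.5) and Lemma 1(a), it yields
$$\mathcal G(\mu)\le C\beta(\mu)+C\tau^{-\gamma_d}\mathcal D(\mu),\qquad\sqrt{\beta(\mu)}\le C\ell_\tau\tau^{-(d+3)/2}\mathcal D(\mu). \tag{4.6}$$

### 4.3 The two PŁ inequalities

By Lemma 1(b), we may assume $M_2(\mu)\le M$. Then $\beta(\mu)\le C$, so (4.6) proves the inequality in (i).

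Since $\ell_\tau\tau^{-(d+1)/2}\le C\tau^{-\gamma_d}$, writing $\beta=\sqrt\beta\sqrt\beta$ in (4.6) also gives
$$\mathcal G(\mu)\le C\big(1+\sqrt{\beta(\mu)}/\tau\big)\tau^{-\gamma_d}\mathcal D(\mu). \tag{4.7}$$
If $\mathcal G(\mu)\le\tau^4$, Lemma 1(c) gives $\sqrt{\beta(\mu)}\le C\tau$. This proves the inequality in (ii).

A PŁ inequality with constant $\kappa'$ along a trajectory, combined with (2.3), gives $(1+\kappa'\delta)\mathcal G(\mu_{t+\delta})\le\mathcal G(\mu_t)$. Iterating and letting $\delta\to0$ proves both decay statements.

### 4.4 Removing the waiting time

A large defect can coexist with small dissipation, but only for a limited time. Appendix E proves the following lemma.

**Lemma 2.** *Along a trajectory, $M_2(\mu_t)$ and $\beta(\mu_t)$ are continuous. If $M_2(\mu_{t_0})\le M$ and $\beta(\mu_{t_0})\ge\tau^2$, there is $t_1>t_0$ such that*
$$\int_{t_0}^{t_1}\mathcal D(\mu_t)\,dt\ge c\tau^8,\qquad\int_{t_0}^{t_1}\beta(\mu_t)\,dt\le C\tau^{-10}\int_{t_0}^{t_1}\mathcal D(\mu_t)\,dt.$$

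Let $d\ge19$, so that $\gamma_d=(d+1)/2\ge10$. Fix $s$, and let $\mathcal T$ be the closed set of times $t\ge s$ with $M_2(\mu_t)\le M$ and $\beta(\mu_t)\ge\tau^2$.

Apply Lemma 2 at the first point of $\mathcal T$, then at the first point of $\mathcal T\cap[t_1,\infty)$, and so on. Each interval dissipates at least $c\tau^8$, so finitely many non-overlapping intervals cover $\mathcal T$. We use (4.6) and Lemma 2 on $\mathcal T$, and (4.7) or Lemma 1(b) elsewhere. With $T_0=C\tau^{-\gamma_d}$, this gives
$$I(s):=\int_s^\infty\mathcal G(\mu_t)\,dt\le T_0\int_s^\infty\mathcal D(\mu_t)\,dt\le T_0\,\mathcal G(\mu_s).$$
Thus $I'\le-I/T_0$ almost everywhere. For $t\ge s+T_0$, monotonicity of the gap gives
$$T_0\mathcal G(\mu_t)\le I(t-T_0)\le e^{1-(t-s)/T_0}\,T_0\mathcal G(\mu_s).$$
For $t<s+T_0$ the claim follows from monotonicity alone. This proves (iii). ∎

## 5 Concluding remarks

In every input dimension, we have determined the worst-case PŁ constant and the worst-case long-time rate up to factors independent of the temperature. We do not know whether the waiting time in Theorem 1(ii) can be removed for $d\le18$. We have not optimized the dependence of the prefactors on $d$ or $\lambda$.

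## A Related work

**Exact ReLU networks.** The closest work is [A]. From it we take the setting, the representation (2.2), and the idea of bounding dissipation through the mass near the origin and a tube around a minimizing ray. Steps 1 and 2 of Appendix D sharpen that idea. The quadratic exponent in [A] arises when a coercivity threshold of order $\tau^{(p+2)/3}$ is raised to the power $p/2+3$ in a perturbative log-Sobolev bound. Proposition 1 replaces this step.

**Mean-field Langevin dynamics.** Wang and Chizat (2026) bound the local rate for convex, displacement-smooth objectives by the Poincaré constant of the equilibrium. That constant is an input to their theorem, and the smoothness hypothesis does not cover the present model. Wang et al. (2024) optimize out the output layer and obtain a polynomial local rate for a single-neuron target. Our shear (4.4) completes a similar square but leaves the dynamics unchanged.

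**Techniques.** Poincaré constants of star-shaped domains are usually bounded through inner and outer radii (see Licht, 2024). Lemma 3 uses the moment of inertia instead, and its proof follows the tube-overlap method of Córdoba (1977). The exponential growth of mass in a descent cone, used in Lemma 2, goes back to Chizat and Bach (2018). Wei et al. (2019) made it quantitative for a flow with re-injected mass. Here the initial mass comes from the diffusion, through a standard moving barrier of Krylov–Safonov type. The final integration in Section 4.4 is classical (Komornik, 1994).

## B Proof of Lemma 1

**(a)** The reference Gaussian has output zero, so its free energy is at most $B_m^2/2$. If $\mathcal F(\pi)\le B_m^2/2$, the entropy variational inequality gives
$$\frac{\lambda}{4\tau}M_2(\pi)\le\frac{B_m^2}{2\tau}+\frac p2\log2.$$
Hence $M_2(\pi)\le M$.

**(b)** Write $\|\cdot\|$ for the $L^2(P)$ norm. Integration by parts and Euler's identity give
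$$\int\theta\cdot\xi_\mu\,d\mu=\lambda M_2+\|q_\mu\|^2+\|f_\mu\|^2-\|m\|^2-\tau p\ge\tfrac\lambda2M_2+\|q_\mu\|^2.$$
The left side is at most $\sqrt{M_2\mathcal D}$. Squaring gives $\mathcal D\ge\lambda^2M_2/4+\lambda\|q_\mu\|^2\ge c$. The Fisher information $I_0=\int|\nabla\rho|^2/\rho$ therefore satisfies
$$\tau^2I_0\le2\mathcal D+2(\lambda+\bar R\|q_\mu\|)^2M_2\le C\mathcal D^2.$$
The inequality of Stam (1959) states that $\int\rho\log\rho\le\frac p2\log\frac{I_0}{2\pi ep}$. Consequently
$$\mathcal G\le\mathcal F\le\tfrac12\|q_\mu\|^2+\tfrac\lambda2M_2+\tfrac{\tau p}2\log(C\mathcal D^2/\tau)\le C\mathcal D,$$
where the last step uses $\log x\le2\sqrt x$.

**(c)** Suppose $U_\mu(u_0)=-\beta<0$ with $|u_0|=1$. For $r>0$, consider the mixture $(1-s)\mu+s\,\mathcal N(\sqrt{r/s}\,u_0,I_p)$ as $s\downarrow0$. Its output tends uniformly on $B(0,R)$ to $f_\mu+r\Phi(u_0,\cdot)$, and its second moment tends to $M_2(\mu)+r$. By convexity, the upper limit of its entropy term is at most that of $\mu$. Since $|\Phi(u_0,\cdot)|\le\bar R/2$,
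$$\inf\mathcal F\le\mathcal F(\mu)-r\beta+r^2\bar R^2/8.$$
Take $r=4\beta/\bar R^2$. ∎

## C A Poincaré inequality controlled by the moment of inertia

For measurable $A\subset\mathbb R^n$ put $\mathsf I(A)=\int_A|z|^2dz$. Splitting $A$ at radius $\mathsf I(A)^{1/(n+2)}$ gives
$$|A|\le C\,\mathsf I(A)^{n/(n+2)}. \tag{C.1}$$
Let $\bar u$ denote the mean of $u$ on $B(0,1)$, and put $\vartheta=\max\{n/(n+2),\,2/3\}$.

**Lemma 3.** *Suppose $\mathsf I(A)<\infty$, and let the measurable set $O$ contain $B(tz,1)$ for all $z\in A$ and $t\in[0,1]$. Every $u\in H^1_{\rm loc}(\mathbb R^n)$ satisfies*
$$\int_A(u-\bar u)^2\le C_n\big(\mathsf I(A)^\vartheta+\mathsf I(A)^{1/(n+2)}\big)\int_O|\nabla u|^2.$$

*Proof.* Let $u^\sharp(z)$ be the mean of $u$ on $B(z,1)$, and put $\varphi=|\nabla u|\mathbf 1_O$. We bound $u-u^\sharp$ and $u^\sharp-\bar u$ separately.

Integration along the radii of $B(z,1)$ gives, for almost every $z\in A$,
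$$|u(z)-u^\sharp(z)|\le C\int_{B(z,1)}|z-z'|^{1-n}\varphi(z')\,dz'.$$
The kernel belongs to $L^{2n/(2n-1)}$. By Young's inequality, the right side has $L^{2n/(n-1)}$ norm at most $C\|\varphi\|_2$. Hölder's inequality and (C.1) give
$$\int_A(u-u^\sharp)^2\le C|A|^{1/n}\|\varphi\|_2^2\le C\,\mathsf I(A)^{1/(n+2)}\|\varphi\|_2^2.$$

For $r\omega\in A$ with $|\omega|=1$, sliding the unit ball along the ray gives
$$|u^\sharp(r\omega)-\bar u|\le C\,\mathsf T\varphi(r\omega),\qquad\mathsf T\varphi(r\omega):=\int_0^r\int_{B(t\omega,1)}\varphi\;dt.$$
It remains to show $\|\mathsf T^*\psi\|_2^2\le C\,\mathsf I(A)^\vartheta\|\psi\|_2^2$ for $\psi\ge0$ supported in $A$.

The kernel of $\mathsf T\mathsf T^*$ at $(r\omega,r'\omega')$ is $\int_0^r\int_0^{r'}|B(t\omega,1)\cap B(t'\omega',1)|\,dt'\,dt$. The balls meet only if $(t-t')^2+tt'|\omega-\omega'|^2<4$. With $\sigma=\min\{1,(n-1)/3\}$, the kernel is therefore at most
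$$C\min\{r,r',|\omega-\omega'|^{-1}\}\le C(rr')^{(1-\sigma)/2}|\omega-\omega'|^{-\sigma}.$$
Put $\Psi(\omega)=\int_0^\infty\psi(r\omega)r^{n-1+(1-\sigma)/2}dr$. The Hardy–Littlewood–Sobolev inequality on $\mathbb S^{n-1}$ (Lieb, 1983), valid for $0<\sigma<n-1$ and $2/s=2-\sigma/(n-1)$, is the second inequality in
$$\|\mathsf T^*\psi\|_2^2\le C\iint\frac{\Psi(\omega)\Psi(\omega')}{|\omega-\omega'|^{\sigma}}\,d\omega\,d\omega'\le C\|\Psi\|_{L^s}^2.$$

Let $\mathsf I_\omega=\int\mathbf 1_A(r\omega)r^{n+1}dr$, and note that $\vartheta=(n+1-\sigma)/(n+2)$. Splitting at $r=\mathsf I_\omega^{1/(n+2)}$ gives $\int\mathbf 1_A(r\omega)r^{n-\sigma}dr\le C\mathsf I_\omega^\vartheta$. Hence, by Cauchy–Schwarz,
$$\Psi(\omega)^2\le C\,\mathsf I_\omega^\vartheta\int\psi(r\omega)^2r^{n-1}dr.$$
Hölder's inequality now gives $\|\Psi\|_{L^s}^2\le C\|\psi\|_2^2\,\|\mathsf I_\omega^\vartheta\|_{L^{s_1}}$, where $1/s_1=1-\sigma/(n-1)$.

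We have $\vartheta s_1\le1$. For $n\le4$ this is an equality, and for $n\ge4$ it reads $n/(n+2)\le(n-2)/(n-1)$. Jensen's inequality therefore gives $\|\mathsf I_\omega^\vartheta\|_{L^{s_1}}\le C\,\mathsf I(A)^\vartheta$. ∎

## D Proof of Proposition 1

Constants in this appendix depend only on $n$ and $K$. Write $\beta=\beta_V\le K/2$, and set
$$N=\Lambda^{(n+2)/2},\qquad\Gamma=N^\vartheta=\Lambda^{\gamma_d},\qquad k=\bar g^2+\ell\mathcal E,\qquad V_\eta=V+\eta|z|^2,\qquad W_\eta=e^{-V_\eta}.$$
Note that $N^{2/3}\le\Gamma$ and $\ell\Lambda^{n/2}\le C\Gamma$.

We use three elementary facts. First, let $\omega_0$ minimize $V$ on the sphere. Then $\nabla V(\omega_0)$ is parallel to $\omega_0$, so
$$V(t\omega_0+z)\le t^2V(\omega_0)+\tfrac K2|z|^2\qquad(t\ge0,\ z\perp\omega_0). \tag{D.1}$$

Second, $V_\beta$ is nonnegative with $2K$-Lipschitz gradient, so $|\nabla V_\beta|^2\le4KV_\beta$. Taylor's inequality gives
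$$V(tz+z')\le V_\beta(tz+z')\le2V_\beta(z)+2K\qquad(0\le t\le1,\ |z'|\le1). \tag{D.2}$$

Third, let $u\in H^1_{\rm loc}$ with $(1+|z|^2)u^2+|\nabla u|^2\in L^1(W_\eta)$, and let $\mathcal C$ be a measurable cone. Then
$$\int_{\mathcal C}(2V_\eta-n)u^2W_\eta=2\int_{\mathcal C}u\,(z\cdot\nabla u)\,W_\eta. \tag{D.3}$$
To see this, integrate $\partial_r(r^nu^2W_\eta)$ along almost every ray. The boundary limits exist because the derivative is integrable. They vanish because $r^{n-1}u^2W_\eta$ is integrable.

**Step 1. The density near the origin.** We claim that
$$k\ge c\Lambda^{-n/2}. \tag{D.4}$$
This is immediate if $\Lambda\mathcal E\ge1/64$. Otherwise apply (D.3), with $u=g$ and $\eta=0$, on the cones $\{V<0\}$ and $\{V\ge0\}$. Its right side has modulus at most $2\sqrt{\Lambda\mathcal E}\le1/4$. Hence $\int_{\{V<0\}}g^2W\le1/8$ and $\int V_+g^2W\le n$. By Markov's inequality, the set $A_0=\{0\le V\le8n,\ |z|\le2\sqrt\Lambda\}$ satisfies
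$$\int_{A_0}g^2\ge\int_{A_0}g^2W\ge\tfrac12.$$

Let $r\omega\in A_0$ with $r\ge1$, and let $s\in[1/2,1]$. We have $W\ge e^{-8n}$ on $[0,r\omega]$ and $\int_{1/2}^{2\sqrt\Lambda}t^{1-n}dt\le C\ell$. On almost every ray, Cauchy–Schwarz gives
$$g(r\omega)^2\le2g(s\omega)^2+C\ell\int_0^\infty|\nabla g(t\omega)|^2W(t\omega)\,t^{n-1}dt.$$
Average over $s$, integrate over $A_0\setminus B(0,1)$, and use the Poincaré inequality on $B(0,1)$. This gives
$$\tfrac12\le C\Lambda^{n/2}\Big(\int_{B(0,1)}g^2+\ell\mathcal E\Big)\le C\Lambda^{n/2}k.$$

**Step 2. Proof of (4.2).** Suppose $\beta>0$ and let $O=\bigcup_{t\ge0}B(t\omega_0,1)$. By (D.1), $W\ge c$ on $O$ and $\int_OW^{-1}\le C\beta^{-1/2}$. In particular $g\in L^2(O)$, so the mean of $g$ on $B(t\omega_0,1)$ tends to zero as $t\to\infty$. Sliding the ball to infinity gives
$$\bar g^2\le C\Big(\int_O|\nabla g|\Big)^2\le C\beta^{-1/2}\mathcal E.$$
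Together with (D.4) and $\beta\le K/2$, this proves (4.2).

**Step 3. A confined reference weight.** For $\epsilon:=V(\omega_0)+\eta>0$, the integral $\int|z|^2W_\eta$ is continuous and strictly decreasing in $\eta$, and it tends to zero as $\eta\to\infty$. For $\epsilon\le1$ it is at least $c\epsilon^{-3/2}$, by (D.1) on the tube of unit radius. It therefore equals $4\Lambda/k$ at a unique $\eta_0$.

Fix $\eta=\max\{\eta_0,0\}$. Then $\eta\ge\beta$, and by (D.4),
$$\int|z|^2W_\eta\le4\Lambda/k\le CN,\qquad\epsilon^{-1}\le CN^{2/3}\le C\Gamma. \tag{D.5}$$
The first inequality is an equality when $\eta>0$.

Suppose $A\subset\{V_\eta\le s\}$ and $\mathsf I(A)\le C\delta N$ with $\delta\le1$. By (D.2), Lemma 3 applies with $O=\{V\le2s+2K\}$, and gives
$$\int_A(g-\bar g)^2\le Ce^{2s}\delta^{1/(n+2)}\,\Gamma\mathcal E. \tag{D.6}$$

**Step 4. A quadratic estimate.** Let $u=g-\sqrt k$, $X_0=\int u^2W_\eta$ and $X_1=\int V_\eta u^2W_\eta$. Since $|z|^2\le V_\eta/\epsilon$, identity (D.3) gives $2X_1\le nX_0+2\sqrt{X_1\mathcal E/\epsilon}$. Hence $X_1\le nX_0+\mathcal E/\epsilon$.

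For $A=\{V_\eta\le2n\}$ we have $X_0\le\int_Au^2+X_1/(2n)$, and therefore $X_0\le2\int_Au^2+\mathcal E/(n\epsilon)$. By (D.5) and (C.1), $\mathsf I(A)\le CN$ and $|A|\le C\Lambda^{n/2}$. Since $(\sqrt k-\bar g)^2\le\ell\mathcal E$, estimate (D.6) gives $\int_Au^2\le C\Gamma\mathcal E$. Thus
$$X_0+X_1\le C\Gamma\mathcal E. \tag{D.7}$$

If $\eta>0$, the equality in (D.5) and the triangle inequality give $\int|z|^2u^2W_\eta\ge(2\sqrt\Lambda-\sqrt\Lambda)^2=\Lambda$. Hence $\epsilon\Lambda\le X_1\le C\Gamma\mathcal E$. Put $\mathcal B=\beta\Lambda+\Gamma\mathcal E$. Using $\eta\le\beta+\epsilon$ and (D.5), we obtain
$$\eta\Lambda\le C\mathcal B\ \text{ in all cases},\qquad\sqrt{\Lambda\mathcal E}\le C\Gamma\mathcal E\ \text{ if }\eta>0. \tag{D.8}$$

**Step 5. Reduction to large values of $g$.** Let $\phi(x)=x\log(x/k)-x$. For real $t$ we have $-\phi(x)\le tx+ke^{-t}$. Take $x=\tilde g^2$ and $t=\eta|z|^2$. Since both densities have mass one, the left side of (4.1) is at most
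$$\eta\Lambda+\int\big(\phi(g^2)W+kW_\eta\big).$$
Let $J=\log(g^2/k)$ and $S=\{J>2\}$. On $S$ the integrand is at most $Jg^2W$. Off $S$ we have $\phi(g^2)+k\le Cu^2$ and $\phi(g^2)\le g^2$, so the integrand equals
$$(\phi(g^2)+k)W_\eta+\phi(g^2)(W-W_\eta)\le Cu^2W_\eta+\eta|z|^2g^2W.$$
By (D.7) and (D.8), it remains to prove $\int_SJg^2W\le C\mathcal B$.

**Step 6. Summation over levels.** Put $Q=V_\eta+\eta|z|^2$, so that $Q\ge V_\eta\ge0$ and $Q\ge|V|$. On $S$ we have $g\le2u\le2(g-\bar g)$. We first show that
$$\int_SQg^2W\le C\mathcal B. \tag{D.9}$$
For $\eta=0$ this follows from (D.7). For $\eta>0$, the bound $u_+\le g$ gives $\int u_+^2W\le X_0+\eta\Lambda$. Identity (D.3) for $u_+$ and the weight $W$, together with (D.8), then gives
$$\int Qu_+^2W\le\tfrac n2\int u_+^2W+\sqrt{\Lambda\mathcal E}+2\eta\Lambda\le C\mathcal B.$$

Let $\alpha=1/(8(n+2))$. Estimate (D.9) handles the part of $S$ where $Q>\alpha J$. The rest of $S$ is the union of the sets
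$$A_j=\{j<J\le j+1,\ Q\le\alpha J\},\qquad j\ge2.$$
On $A_j$ we have $|V|\le\alpha(j+1)$, so $g^2W\ge cke^{j/2}$. The moment bound and (D.4) give $\mathsf I(A_j)\le Ce^{-j/2}N$. By (D.6) with $s=\alpha(j+1)$,
$$\int_{A_j}Jg^2W\le C(j+1)e^{3\alpha j}e^{-j/(2(n+2))}\,\Gamma\mathcal E=C(j+1)e^{-\alpha j}\,\Gamma\mathcal E.$$
Summing over $j$ proves (4.1). ∎

## E Proof of Lemma 2

Along a trajectory, $\mu_t$ is absolutely continuous, $\int_0^\infty\mathcal D(\mu_t)\,dt<\infty$, and $M_2(\mu_t)$ is bounded by the argument for Lemma 1(a). By mollification and cutoff, the weak equation extends to locally Lipschitz test functions whose gradients grow at most linearly.

Testing with $|\theta|^2$ and $\Phi(\cdot,x)$ proves the continuity assertions. It also gives $\frac d{dt}M_2=-2\int\theta\cdot\xi_{\mu_t}d\mu_t$, so $\{M_2\le M\}$ is forward invariant by Lemma 1(b).

Shift time so that $t_0=0$. Write $\beta=\beta(\mu_0)\in[\tau^2,C]$, $U_t=U_{\mu_t}$ and
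$$A(t)=\bar R^2\sqrt M\int_0^t\sqrt{\mathcal D(\mu_r)}\,dr.$$
Since $|\nabla_\theta\Phi|\le\bar R|\theta|$, we have $\bar R\|f_{\mu_t}-f_{\mu_s}\|_\infty\le A(t)-A(s)$ for $s\le t$. Hence
$$|U_t-U_s|\le(A(t)-A(s))|\theta|^2,\qquad|\nabla U_t-\nabla U_s|\le(A(t)-A(s))|\theta|. \tag{E.1}$$
We claim that
$$A(T)\le\beta/4\quad\Longrightarrow\quad T\le C\tau^{-2}/\beta. \tag{E.2}$$

Assume $A(T)\le\beta/4$, and let $\mathcal L_t=\tau\Delta-\nabla U_t\cdot\nabla$. The test functions $\zeta_t$ used below are absolutely continuous in $t$ and locally $C^{1,1}$ in $\theta$. Their gradients grow at most linearly and their Laplacians at most quadratically. For such functions, an integration by parts in the weak equation gives $\frac d{dt}\int\zeta_t\,d\mu_t=\int(\partial_t+\mathcal L_t)\zeta_t\,d\mu_t$.

**Step 1. Growth in the descent cone.** For $t\le T$, put
$$\alpha(t)=\beta/2-A(t)\ge\beta/4,\qquad Y_t=-U_t-\alpha(t)|\theta|^2.$$
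By (E.1), $Y_t$ is nondecreasing in $t$. On $\{Y_t>0\}$ we have $U_t<0$, which forces $|a|\le C|v|$. By (4.3), $\Delta Y_t\ge-C_1$ almost everywhere on this set. Euler's identity gives, on the same set,
$$-\nabla U_t\cdot\nabla Y_t=|\nabla Y_t|^2+4\alpha(t)Y_t\ge\beta Y_t.$$

Let $y_0=C_1\tau/\beta$. Choose a convex $C^{1,1}$ function $\chi$ that vanishes on $(-\infty,y_0]$ and satisfies $0\le\chi'\le1$ and $\chi(y)\ge y-2y_0$. By convexity,
$$(\partial_t+\mathcal L_t)\chi(Y_t)\ge\beta\chi'(Y_t)(Y_t-y_0)\ge\beta\chi(Y_t). \tag{E.3}$$

**Step 2. Mass reaches the cone.** For a Lipschitz path $\theta_t$, let $\psi=1-|\theta-\theta_t|^2/\tau$ and $\zeta_t=\psi_+^2$. If $|\dot\theta_t+\nabla U_t|\le L\sqrt\tau$ on $B(\theta_t,\sqrt\tau)$, then on this ball
$$(\partial_t+\mathcal L_t)\zeta_t\ge8-(8+4p+4L)\psi\ge-C(1+L^2)\zeta_t. \tag{E.4}$$

Let $u_0$ minimize $U_0$ on the sphere, and put $r_1=C_2\sqrt\tau/\beta$. We have $Y_0(r_1u_0)=C_2^2\tau/(2\beta)$ and $|\nabla Y_0|\le C|\theta|$. For a large enough constant $C_2$, it follows that $Y_t\ge Y_0\ge3y_0$ on $B(r_1u_0,\sqrt\tau)$.

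By Markov's inequality and a covering argument, some point $\theta_0$ with $|\theta_0|\le C$ satisfies $\int\zeta_0\,d\mu_0\ge c\tau^{p/2}$. Move $\theta_t$ from $\theta_0$ to the origin in unit time. On this leg (E.4) holds with $L=C/\sqrt\tau$.

Then move $\theta_t$ along the ray to $r_1u_0$ at speed $\sqrt\tau$. On this leg (E.4) holds with $L=C$. Indeed, $\nabla U_0(ru_0)=-2\beta ru_0$ and $\beta r\le C_2\sqrt\tau$. The gradient $\nabla U_0$ varies by at most $C\sqrt\tau$ on $B(ru_0,\sqrt\tau)$, by (4.3) and the bound $|a|\le C|v|$ at the centre. Finally, (E.1) bounds $|\nabla U_t-\nabla U_0|$ there by $C\sqrt\tau$.

The path ends at time $t_2=1+C_2/\beta$. If $T\le t_2$, then (E.2) holds. Otherwise, (E.3) and (E.4) give
$$CM\ge\int\chi(Y_T)\,d\mu_T\ge c\,y_0\,\tau^{p/2}\exp\big(\beta(T-t_2)-C/\tau-C/\beta\big).$$
Since $\beta\ge\tau^2$ and $y_0\ge c\tau$, this proves (E.2).

**Step 3. Conclusion.** By (E.2), there is $t_1\le C\tau^{-2}/\beta$ with $A(t_1)=\beta/4$. Cauchy–Schwarz gives
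$$\int_0^{t_1}\mathcal D(\mu_t)\,dt\ge c\beta^2/t_1\ge c\beta^3\tau^2\ge c\tau^8.$$
By (E.1), $\beta(\mu_t)\le2\beta$ on $[0,t_1]$. Hence
$$\int_0^{t_1}\beta(\mu_t)\,dt\le C\tau^{-2}\le C\tau^{-10}\int_0^{t_1}\mathcal D(\mu_t)\,dt.\qquad∎$$

## F Proof of Theorem 2

Constants in this appendix depend only on $d$ and $\lambda$, and $\tau$ is small. For $v=(w,b)$, write $s=b/|w|$.

### F.1 Prescribing the potential

Let $\mathcal H$ be the vector space of functions $H(v)=\int\psi(x)(v^\top\bar x)_+dx$ with $\psi\in C_c^\infty(\mathbb R^d)$.

**Lemma 4.** *For every even $\varphi\in C_c^\infty(\mathbb R)$, the functions $|w|\varphi(s)$ and $|v|\varphi(s)$, extended by zero at $w=0$, belong to $\mathcal H$. Moreover, $\mathcal H$ is stable under $H\mapsto w_i\partial_bH$ and under $H\mapsto H(Dw,b)$ for invertible $D$.*

*Proof.* The Fourier transform $F$ of $\varphi''$ is even, entire and of exponential type. Hence $\zeta\mapsto F(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb C^d$ and decays rapidly on $\mathbb R^d$. Since $|\mathrm{Im}\sqrt{\zeta\cdot\zeta}|\le|\mathrm{Im}\,\zeta|$, the Paley–Wiener–Schwartz theorem shows that it is the Fourier transform of some $\psi\in C_c^\infty(\mathbb R^d)$.

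Every one-dimensional marginal of $\psi$ equals $\varphi''$. For $|w|=1$ this gives $H(w,b)=\int\varphi''(x)(x+b)_+dx=\varphi(b)$. Homogeneity gives the first function, and $|v|=|w|\sqrt{1+s^2}$ gives the second. The stability claims follow by replacing $\psi$ with $-\partial_i\psi$ and by a linear change of variables. ∎

Each $H$ below is a combination, with bounded coefficients, of at most two fixed elements of $\mathcal H$. Choose $R$ so that $B(0,R)$ contains the supports of all the corresponding $\psi$, and let $P$ be uniform on this ball. Assumption 2 holds because $P(|v^\top\bar X|\le\delta)\le C\delta$ for unit $v$.

Given $H$, put $q=\lambda|B(0,R)|\psi$ and $U=\frac\lambda2|\theta|^2+\lambda aH(v)$. For any law $\mu$ with $M_2(\mu)\le C$, the target
$$m=f_\mu-q \tag{F.1}$$
is bounded on $B(0,R)$ uniformly in $\tau$, and it makes $U_\mu=U$. We use the coordinates (4.4), in which $|\theta|^2\le C\tau(y^2+|z|^2)$.

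Fix an even smooth function $\varphi_1:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one near zero.

### F.2 An unpopulated descent direction

Choose an even smooth $\varphi_3\ge0$, supported in $\{2<|s|<3\}$, with maximum one. Let
$$H=|v|\big(\sqrt{1-\tau}\,\varphi_1(s)+2\varphi_3(s)\big),\qquad\chi_1(z)=\big(1-\mathrm{dist}(z,\{|b|\le|w|\})\big)_+.$$
Outside a fixed ball, $V\ge\tau|z|^2/2$ on the support of $\chi_1$, and $V=|z|^2/2$ wherever $\nabla\chi_1\ne0$. On a fixed open cone, $\chi_1=1$ and $V=\tau|z|^2/2$.

For $d\ge2$, put $\chi=\chi_1$. For $d=1$, put $\chi=\chi_1\chi_2$, where
$$\chi_2=\min\big\{1,\ \log(1+|z|)/\log(1+\tau^{-1/2})\big\},\qquad\int_{\mathbb R^2}|\nabla\chi_2|^2\le C/\ell_\tau.$$
In both cases,
$$\int\chi^2e^{-V}\ge c\tau^{-n/2},\qquad\int|z|^2\chi^2e^{-V}\le C\tau^{-(n+2)/2},\qquad\int|\nabla\chi|^2e^{-V}\le C/\ell_\tau.$$

Let $\mu\propto\chi(z)^2e^{-U/\tau}d\theta$, and define $m$ by (F.1). Then $M_2(\mu)\le C$ and the density of $\mu$ is at most $C\tau^{-p/2}$, so $\mathcal F(\mu)\le C$. Also $\xi_\mu=2\tau\nabla_\theta\chi/\chi$, so
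$$\mathcal D(\mu)=4\lambda\tau\,\frac{\int|\nabla\chi|^2e^{-V}}{\int\chi^2e^{-V}}\le C\tau^{(d+3)/2}/\ell_\tau.$$
By (2.1), $\beta(\mu)=\lambda/2$. Lemma 1(c) gives $\mathcal G(\mu)\ge\lambda^2/(2\bar R^2)$. This proves (a).

### F.3 Perturbations that leave the output unchanged

For $d\ge2$, let $(L_1,L_2,L_3)=(w_1,w_2,b)$. For $d=1$, let $L_1=w$ and $L_{2,3}=(-w\pm\sqrt3\,b)/2$. Let $\sigma_i$ be the reflection in the *mirror* $\{L_i=0\}$, and let $\sigma_0=-I$. The function
$$g_0(z)=\prod_{i=1}^3\max\{-1,\min\{1,L_i(z)\}\}$$
changes sign under each of $\sigma_0,\dots,\sigma_3$.

**Lemma 5.** *Let $H$ be invariant under $\sigma_0,\dots,\sigma_3$, with $|H|<1$ on the sphere. Suppose that the law $\nu\propto e^{-U/\tau}$ has $M_2(\nu)\le C$, and set $m=f_\nu-q$. For $r>0$, put $g(z)=g_0(rz)$ and*
$$\mathcal R=\lambda\int|\nabla g|^2e^{-V}\Big/\int g^2e^{-V}.$$
*For each $\delta\in(0,1/2]$, there is a trajectory from $(1+\delta g)\nu$ with $0<\mathcal G(\mu_0)\le\tau\delta^2$ and $\mathcal G(\mu_t)\ge\frac13e^{-2\mathcal Rt}\mathcal G(\mu_0)$.*

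*Proof.* Let $(S_t)$ be the symmetric Markov semigroup of the Dirichlet form $\tau\int|\nabla_\theta u|^2d\nu$ on $H^1(\nu)$. Put $u_t=\delta S_tg$ and $\mu_t=(1+u_t)\nu$. Then $|u_t|\le\delta$, and $u_t$ is odd under each map $(a,v)\mapsto(a,\sigma_iv)$.

Oddness under $\sigma_0$ gives $\int a|v^\top\bar x|\,u_t\,d\nu=0$. The vector $\int av\,u_t\,d\nu$ is reversed by both $\sigma_1$ and $\sigma_2$, so it is zero. Since $x_+=(|x|+x)/2$, we conclude that $f_{\mu_t}=f_\nu$ and $U_{\mu_t}=U$.

The linear evolution $\mu_t$ therefore solves the nonlinear equation, with $\xi_{\mu_t}=\tau\nabla u_t/(1+u_t)$. Expanding the square loss gives, for every finite-energy $\pi$,
$$\mathcal F(\pi)-\mathcal F(\nu)=\tau\,\mathrm{KL}(\pi\|\nu)+\tfrac12\|f_\pi-f_\nu\|_{L^2(P)}^2.$$
Hence $\nu$ is the minimizer and $\mathcal G(\mu_t)=\tau\,\mathrm{KL}(\mu_t\|\nu)$. The derivative of this expression is $-\tau^2\int|\nabla u_t|^2/(1+u_t)\,d\nu=-\mathcal D(\mu_t)$, so (2.3) holds.

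For $|u|\le1/2$ we have $u^2/3\le(1+u)\log(1+u)-u\le u^2$. The spectral theorem and Jensen's inequality give $\|u_t\|_{L^2(\nu)}^2\ge e^{-2\mathcal Rt}\|u_0\|_{L^2(\nu)}^2$. These two facts prove the lemma. ∎

The law $\nu$ has Gaussian tails, so these trajectories have all moments. To prove (b), it remains to arrange $\mathcal R\le C\tau^{\gamma_d}$.

### F.4 A bottleneck at the origin, for $d\ge3$

Choose even functions $\varphi,\varphi_0\in C_c^\infty(\mathbb R;[0,1])$ with $\{\varphi=1\}=\{9\le|s|\le10\}$ and $\{\varphi_0>0\}=(-11,11)$. Let $D_i$ be the linear map that halves the $i$th coordinate of $w$. By Lemma 4,
$$H_0=|v|\varphi(s)-c_0\sum_{i=1}^2|D_iw|\,\varphi_0\big(b/|D_iw|\big)$$
belongs to $\mathcal H$, and it is invariant under each $\sigma_i$. For a small fixed $c_0>0$, it takes values in $[-1/2,1]$ on the sphere.

On the mirrors we have $|H_0|<1$. Indeed, $\varphi(0)<1$, and if $w_i=0$ and $9\le|s|\le10$, then the $i$th term of the sum is positive. On the other hand, $H_0=1$ on an open subset of the sphere, near the point with $w\parallel(1,1,0,\dots,0)$ and $s=9.5$. There the sum vanishes because $11\sqrt{5/8}<9$.

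Take $H=\sqrt{1-\tau}\,H_0$. Then $V\ge\tau|z|^2/2$, with equality on a fixed open cone. Hence $\int e^{-V}\ge c\tau^{-n/2}$ and $M_2(\nu)\le C$.

Take $g=g_0$. The functions $\nabla g$ and $1-g^2$ are bounded and supported within unit distance of the mirrors, where $V\ge c|z|^2-C$. Thus
$$\int|\nabla g|^2e^{-V}\le C,\qquad\int g^2e^{-V}\ge c\tau^{-n/2}-C.$$
This gives $\mathcal R\le C\tau^{(d+1)/2}$.

### F.5 A long filament, for $d\le2$

We first construct $H_1,H_2\in\mathcal H$, invariant under each $\sigma_i$, whose restrictions to the sphere have disjoint supports and satisfy:

- $0\le H_1\le1$, with $H_1=1$ on an open set;
- $H_2=1$ on a nonempty finite set $\Sigma$ that avoids the mirrors, and $1-H_2^2\ge c\,\mathrm{dist}(\cdot,\Sigma)^2$.

For $d=1$, write $(w,b)=(\cos\alpha,\sin\alpha)$. Take two bumps of height one with disjoint supports in $0<\alpha<\pi/6$. The first has a flat top, and the second has a unique nondegenerate maximum. Extend them evenly and $\pi/3$-periodically. The extensions are even, compactly supported functions of $s$, so Lemma 4 applies.

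For $d=2$, take $H_1=|v|\varphi_1(s)$. Choose a bump in $(2,3)$ with a unique nondegenerate maximum, equal to one. Add a smooth correction supported in a fixed disjoint subinterval, so that the sum $\varphi_2$ satisfies $\int_2^3s^j\varphi_2(s)\sqrt{1+s^2}\,ds=0$ for $j=0,\dots,3$. If the bump is narrow enough, the correction can be taken smaller than $1/2$ in modulus.

Extend $\varphi_2$ evenly. Then $\varphi_2\sqrt{1+s^2}=\varphi^{(4)}$ for an even $\varphi\in C_c^\infty(\mathbb R)$. By Lemma 4,
$$H_2=4w_1^2w_2^2\,\partial_b^4\big(|w|\varphi(s)\big)=|v|\,\frac{4w_1^2w_2^2}{|w|^4}\,\varphi_2(s)$$
belongs to $\mathcal H$. It has eight nondegenerate maxima on the sphere, none on a mirror, as required.

Now let $\eta=\tau^{(n+2)/3}$ and $H=\sqrt{1-\tau}\,H_1+\sqrt{1-\eta}\,H_2$. Polar coordinates give $\int e^{-V}\ge c\tau^{-n/2}$ and
$$\int|z|^2e^{-V}=C\int_{\mathbb S^{n-1}}(1-H^2)^{-\frac{n+2}2}\le C\tau^{-\frac{n+2}2}+C\int_{\mathbb R^{n-1}}(\eta+|x|^2)^{-\frac{n+2}2}dx\le C\eta^{-3/2}.$$
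Since $\eta^{-3/2}=\tau^{-(n+2)/2}$, it follows that $M_2(\nu)\le C$.

Take $g(z)=g_0(\sqrt\eta\,z)$. From $|\nabla g_0(z)|\le C|z|$ we obtain
$$\int|\nabla g|^2e^{-V}\le C\eta^2\int|z|^2e^{-V}\le C\eta^{1/2}.$$
Any $\omega_0\in\Sigma$ minimizes $V$ on the sphere, with $V(\omega_0)=\eta/2$. Consider the tube
$$\{t\omega_0+z:\ \eta^{-1/2}\le t\le2\eta^{-1/2},\ z\perp\omega_0,\ |z|\le1\}.$$
On it, $V\le C$ by (D.1), and $|g|\ge c$ because $\omega_0$ avoids the mirrors. Hence $\int g^2e^{-V}\ge c\eta^{-1/2}$, and $\mathcal R\le C\eta=C\tau^{(d+3)/3}$. This completes the proof of Theorem 2. ∎
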